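# A short proof of the convex hull theorem for the intersection of two mixing sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Kılınç-Karzan and Küçükyavuz determined the convex hull of two mixing sets that share their binary variables and two continuous variables. For nonnegative data satisfying two further conditions, the hull is given by the variable bounds, the mixing inequalities and one class of generalized mixing inequalities. We give a short, self-contained proof of this theorem under a slightly weaker hypothesis. Given a point that satisfies the inequalities, we sort its $m$ relaxed binary coordinates and write the point explicitly as a convex combination of $m+1$ feasible points. The only tools are a telescoping sum and the corners of a polygon in the plane. The argument needs no analysis of optimal faces, no polymatroid theory and no duality.

**Keywords** Mixing inequalities · Two-sided chance constraints · Convex hull · Separation

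**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Let $\Omega:=\{1,\dots,m\}$, and fix $\mathbf w,\mathbf v\in\mathbb R^m_+$ and $u_d\ge 0$. We denote by $\mathcal P$ the set of points $(y_p,y_d,\mathbf z)$ that satisfy

$$
\begin{aligned}
&y_p+y_d+w_jz_j\ge w_j, &&\forall j\in\Omega, &&\text{(1a)}\\
&y_p-y_d+(v_j+u_d)z_j\ge v_j, &&\forall j\in\Omega, &&\text{(1b)}\\
&y_p\ge 0, && &&\text{(1c)}\\
&0\le y_d\le u_d, && &&\text{(1d)}\\
&\mathbf z\in\{0,1\}^m. && &&\text{(1e)}
\end{aligned}
$$

This set arises from two-sided chance constraints with finitely many scenarios. If $w_j=q_j+h_j$ and $v_j=q_j-h_j$, then setting $z_j=0$ enforces $|y_d-h_j|\le y_p-q_j$ in scenario $j$.

Each of the systems (1a) and (1b) has the form of a mixing set. The convex hull of a single mixing set is described by the star inequalities of [1], also known as the mixing inequalities of [5]; see [10] for their use in chance-constrained programming. These inequalities do not suffice for $\mathcal P$. Liu, Kılınç-Karzan and Küçükyavuz [8] found the missing class and proved that it completes the description of $\operatorname{conv}(\mathcal P)$ under the assumptions recalled in Sect. 2. Their result, [8, Theorem 3.1], is the subject of this note.

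### 1.1 Earlier proofs

We know of two proofs. The original one [8] lists the extreme points of $\operatorname{conv}(\mathcal P)$ and shows that, for each nonzero objective with a finite optimum, some inequality is tight at all optimal solutions. This takes three lemmas on unions and intersections of optimal scenario sets, a five-way classification of the objectives, and three constructions of tight inequalities.

The second proof, which is the closest to ours, is due to Kılınç-Karzan, Küçükyavuz and Lee [7]. They identify mixing inequalities with polymatroid inequalities. From the theorems of Edmonds [4] and Lovász [9], together with Farkas' lemma, they derive a convex hull result for several submodular constraints on "weakly independent" linear forms [7, Proposition 2]. They apply it to mixing sets with a linking constraint and their aggregated mixing inequalities [7, Sects. 4–5]. A further step incorporates the two remaining constraints on the continuous variables of $\mathcal P$ [7, Sect. 6]. Their framework covers any number of mixing sets, a generality that we do not pursue.

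### 1.2 The present approach

We construct the convex combination directly. For a fixed binary $\mathbf z$, the feasible pairs $(y_p,y_d)$ form an unbounded polygon with four corners, some of which coincide. One formula, affine in the right-hand sides, gives these corners for every $\mathbf z$. After sorting a fractional $\mathbf z$, three of the inequalities place $(y_p,y_d)$ in the polygon whose right-hand sides are an average over $m+1$ nested binary vectors. We express $(y_p,y_d)$ through the corners of that polygon and reuse the same weights in each of the $m+1$ original polygons.

This one step replaces the optimal-face analysis of [8]. It also replaces the submodular convex hull theorems, the duality argument and the separate treatment of the extra constraints in [7].

The ingredients have precedents. The decomposition into nested binary vectors underlies the Lovász extension [9] and integrality proofs by threshold rounding [3]. The affine functions in (8) below are Edmonds' greedy functions [4], whose relevance to mixing sets was discovered in [7]. Averaging right-hand sides over polyhedra with a common constraint matrix is a classical device in disjunctive programming [2, 6]. For binary $\mathbf z$, our corners are the points listed in [8, Lemma 3.1]. Our contribution is to combine these into a direct argument, and no result from the cited papers is used in the proofs.

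### 1.3 Outline

Section 2 states the assumptions and the inequalities and proves validity. Section 3 proves the convex hull theorem. Section 4 records the separation procedure contained in the proof.

We write $\mathbf y=(y_p,y_d)$ and $(t)_+=\max\{t,0\}$. The symbols $\mathbf 1$ and $\mathbf e_j$ stand for the all-ones vector and the $j$th unit vector. A maximum over the empty set is $0$.

## 2 Problem setup and valid inequalities

The theorem in [8] assumes

- **A1:** $v_j\le w_j$ for all $j\in\Omega$;
- **A2:** $0<\max_{j\in\Omega}w_j\le u_d$;
- **A3:** $v_j,w_j\ge0$ for all $j\in\Omega$.

We need only the following consequence of **A1**–**A3**, which is in force from now on:

$$
0\le v_j\le w_j\le v_j+2u_d\qquad\forall j\in\Omega. \tag{A}
$$

For $\mathbf b\in\mathbb R^3$, define the polygon

$$
K(\mathbf b):=\{\mathbf y\in\mathbb R^2:\ y_p+y_d\ge b_1,\ \ y_p-y_d\ge b_2,\ \ y_p\ge b_3,\ \ 0\le y_d\le u_d\}.
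$$

We call $\mathbf b$ *admissible* if

$$
0\le b_1-b_3\le b_3-b_2\le u_d. \tag{2}
$$

The admissible vectors form a convex set. For $\mathbf a\in\mathbb R^m_+$ and $\mathbf z\in\{0,1\}^m$, let $f_{\mathbf a}(\mathbf z):=\max\{a_j: z_j=0\}$, and put

$$
\mathbf b(\mathbf z):=\Big(f_{\mathbf w}(\mathbf z),\ \ f_{\mathbf v+u_d\mathbf 1}(\mathbf z)-u_d,\ \ \tfrac12\big(f_{\mathbf w}(\mathbf z)+f_{\mathbf v}(\mathbf z)\big)\Big). \tag{3}
$$

**Observation 2.1** *Let $\mathbf z\in\{0,1\}^m$. Then $\mathbf b(\mathbf z)$ is admissible, and $(\mathbf y,\mathbf z)\in\mathcal P$ if and only if $\mathbf y\in K(\mathbf b(\mathbf z))$.*

*Proof* Write $\mathbf b=\mathbf b(\mathbf z)$. Constraint (1a) reads $y_p+y_d\ge w_j(1-z_j)$, and (1b) reads $y_p-y_d\ge (v_j+u_d)(1-z_j)-u_d$. Taken over all $j$, they are the first two constraints of $K(\mathbf b)$.

If $\mathbf z=\mathbf 1$, then $\mathbf b=(0,-u_d,0)$. This vector is admissible, and $y_p\ge b_3$ is (1c).

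If $\mathbf z\ne\mathbf 1$, then $b_2=f_{\mathbf v}(\mathbf z)$ and $b_3=(b_1+b_2)/2\ge0$. Hence the first two constraints imply both $y_p\ge b_3$ and (1c). Both differences in (2) equal $(f_{\mathbf w}(\mathbf z)-f_{\mathbf v}(\mathbf z))/2$, which lies in $[0,u_d]$ by (A). ∎

### 2.1 Valid inequalities

A *sequence* is a nonempty list $\Pi=\{\pi_1\to\dots\to\pi_\tau\}$ of distinct elements of $\Omega$. For $\mathbf a\in\mathbb R^m_+$ and $0\le j\le\tau$, set $\bar a_{\Pi,j}:=\max\{a_{\pi_\ell}: j<\ell\le\tau\}$, so that $\bar a_{\Pi,\tau}=0$.

Let $S=\{s_1\to\dots\to s_\eta\}$ and $T=\{t_1\to\dots\to t_\rho\}$ be sequences along which $\mathbf w$ and $\mathbf v$, respectively, are nonincreasing. With $w_{s_{\eta+1}}:=0$ and $v_{t_{\rho+1}}:=-u_d$, the *mixing inequalities* are

$$
y_p+y_d+\sum_{j=1}^{\eta}(w_{s_j}-w_{s_{j+1}})z_{s_j}\ge w_{s_1}, \tag{4}
$$

$$
y_p-y_d+\sum_{j=1}^{\rho}(v_{t_j}-v_{t_{j+1}})z_{t_j}\ge v_{t_1}. \tag{5}
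$$

The *generalized mixing inequality* of an arbitrary sequence $\Pi$ is

$$
2y_p+\sum_{j=1}^{\tau}\Big((w_{\pi_j}-\bar w_{\Pi,j})_++(v_{\pi_j}-\bar v_{\Pi,j})_+\Big)z_{\pi_j}\ge\bar w_{\Pi,0}+\bar v_{\Pi,0}. \tag{6}
$$

These are inequalities (9)–(11) of [8]. To treat them together, note that

$$
(a_{\pi_j}-\bar a_{\Pi,j})_+=\bar a_{\Pi,j-1}-\bar a_{\Pi,j}, \tag{7}
$$

and define the affine function

$$
L^\Pi_{\mathbf a}(\mathbf z):=\sum_{j=1}^{\tau}(\bar a_{\Pi,j-1}-\bar a_{\Pi,j})(1-z_{\pi_j}). \tag{8}
$$

Its coefficients are nonnegative and sum to $\bar a_{\Pi,0}$. Therefore (4), (5) and (6) are, respectively,

$$
y_p+y_d\ge L^S_{\mathbf w}(\mathbf z),\qquad y_p-y_d\ge L^T_{\mathbf v+u_d\mathbf 1}(\mathbf z)-u_d,\qquad 2y_p\ge L^\Pi_{\mathbf w}(\mathbf z)+L^\Pi_{\mathbf v}(\mathbf z). \tag{9}
$$

Let $\mathbf b^\Pi(\mathbf z)$ be the vector obtained from (3) by replacing every $f$ with $L^\Pi$. It is an affine function of $\mathbf z\in\mathbb R^m$.

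**Observation 2.2** *A point $(\mathbf y,\mathbf z)$ satisfies (1d) and all inequalities (4)–(6) if and only if $\mathbf y\in K(\mathbf b^\Pi(\mathbf z))$ for every sequence $\Pi$.*

*Proof* By (9), it suffices to show that every $L^\Pi_{\mathbf a}$ equals $L^S_{\mathbf a}$ for some sequence $S$ along which $\mathbf a$ is nonincreasing. An entry $\pi_j$ with $a_{\pi_j}<\bar a_{\Pi,j}$ has coefficient zero in (8). Since a larger entry follows it, deleting it changes no other coefficient. Deleting all such entries keeps $\pi_\tau$ and leaves the required $S$. ∎

**Lemma 2.1** *Let $\mathbf a\in\mathbb R^m_+$, let $\Pi$ be a sequence, and let $\mathbf z\in\{0,1\}^m$. Then $L^\Pi_{\mathbf a}(\mathbf z)\le f_{\mathbf a}(\mathbf z)$. Equality holds if $\Pi$ lists all of $\Omega$ and $\mathbf z=\mathbf e_{\pi_1}+\dots+\mathbf e_{\pi_k}$ for some $0\le k\le m$.*

*Proof* If all terms of (8) vanish, the inequality is clear. Otherwise, let the $i$th term be the first nonzero one. Then $z_{\pi_i}=0$, and $\bar a_{\Pi,i-1}=a_{\pi_i}$ by (7). Hence

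$$
L^\Pi_{\mathbf a}(\mathbf z)\le\sum_{j\ge i}(\bar a_{\Pi,j-1}-\bar a_{\Pi,j})=a_{\pi_i}\le f_{\mathbf a}(\mathbf z).
$$

Under the conditions for equality, (8) telescopes to $\bar a_{\Pi,k}=\max\{a_{\pi_\ell}:\ell>k\}=f_{\mathbf a}(\mathbf z)$. ∎

**Proposition 2.1** [1, 5, 8] *Under (A), inequalities (4)–(6) are valid for $\mathcal P$.*

*Proof* For binary $\mathbf z$ and any $\Pi$, Lemma 2.1 gives $\mathbf b^\Pi(\mathbf z)\le\mathbf b(\mathbf z)$, and so $K(\mathbf b(\mathbf z))\subseteq K(\mathbf b^\Pi(\mathbf z))$. Now apply Observations 2.1 and 2.2. ∎

This argument does not use distinctness of the entries. Allowing repeated entries in a sequence would thus only add valid inequalities, and would not affect the theorem below.

## 3 Convex hull of the set $\mathcal P$

### 3.1 Inner description of $K(\mathbf b)$

Consider the following four points, each an affine function of $\mathbf b$:

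$$
\mathbf p_1(\mathbf b)=(b_1,\,0),\quad \mathbf p_2(\mathbf b)=(b_3,\,b_1-b_3),\quad \mathbf p_3(\mathbf b)=(b_3,\,b_3-b_2),\quad \mathbf p_4(\mathbf b)=(b_2+u_d,\,u_d).
$$

**Lemma 3.1** *If $\mathbf b$ is admissible, then*

$$
K(\mathbf b)=\operatorname{conv}\{\mathbf p_1(\mathbf b),\dots,\mathbf p_4(\mathbf b)\}+\{(s,0):s\ge0\}.
$$

*Proof* The set $K(\mathbf b)$ is given by $0\le y_d\le u_d$ and

$$
y_p\ge\max\{b_1-y_d,\ b_3,\ b_2+y_d\}.
$$

By (2), the intervals $[0,b_1-b_3]$, $[b_1-b_3,b_3-b_2]$ and $[b_3-b_2,u_d]$ subdivide $[0,u_d]$. On them, the maximum equals its first, second and third term, respectively. Thus $K(\mathbf b)$ is the polygonal path through $\mathbf p_1(\mathbf b),\dots,\mathbf p_4(\mathbf b)$ plus the ray $\{(s,0):s\ge0\}$. Since $K(\mathbf b)$ is convex, the path may be replaced by its convex hull. ∎

### 3.2 Outer description of $\operatorname{conv}(\mathcal P)$

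**Theorem 3.1** *Suppose that (A) holds, as it does under* **A1**–**A3**. *Then $\operatorname{conv}(\mathcal P)$ is the polyhedron defined by (1c), (1d), (4)–(6) and $0\le z_j\le1$ for all $j\in\Omega$.*

*Proof* By Proposition 2.1, the polyhedron contains $\operatorname{conv}(\mathcal P)$. Conversely, let $(\mathbf y,\mathbf z)$ be a point of the polyhedron.

List $\Omega$ as a sequence $\Pi$ with $z_{\pi_1}\ge\dots\ge z_{\pi_m}$, and set $z_{\pi_0}:=1$ and $z_{\pi_{m+1}}:=0$. For $k=0,\dots,m$, let

$$
\mathbf z^k:=\mathbf e_{\pi_1}+\dots+\mathbf e_{\pi_k},\qquad \lambda_k:=z_{\pi_k}-z_{\pi_{k+1}}\ge0,
$$

where $\mathbf z^0=\mathbf 0$. Then $\sum_k\lambda_k=1$ and $\sum_k\lambda_k\mathbf z^k=\mathbf z$. Because $\mathbf b^\Pi$ is affine, the equality case of Lemma 2.1 gives

$$
\mathbf b^\Pi(\mathbf z)=\sum_{k=0}^m\lambda_k\,\mathbf b^\Pi(\mathbf z^k)=\sum_{k=0}^m\lambda_k\,\mathbf b(\mathbf z^k). \tag{10}
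$$

Each $\mathbf b(\mathbf z^k)$ is admissible by Observation 2.1, so $\mathbf b^\Pi(\mathbf z)$ is admissible too. Moreover, $\mathbf y\in K(\mathbf b^\Pi(\mathbf z))$ by Observation 2.2. Lemma 3.1 therefore provides $s\ge0$ and weights $\mu_1,\dots,\mu_4\ge0$ of sum $1$ such that

$$
\mathbf y=\sum_{i=1}^4\mu_i\,\mathbf p_i\big(\mathbf b^\Pi(\mathbf z)\big)+(s,0).
$$

With the same $s$ and the same weights, define

$$
\mathbf y^k:=\sum_{i=1}^4\mu_i\,\mathbf p_i\big(\mathbf b(\mathbf z^k)\big)+(s,0),\qquad k=0,\dots,m. \tag{11}
$$

By Lemma 3.1 and Observation 2.1, $(\mathbf y^k,\mathbf z^k)\in\mathcal P$. Since each $\mathbf p_i$ is affine, (10) yields $\sum_k\lambda_k\mathbf y^k=\mathbf y$. Hence

$$
(\mathbf y,\mathbf z)=\sum_{k=0}^m\lambda_k(\mathbf y^k,\mathbf z^k)\in\operatorname{conv}(\mathcal P).\qquad ∎
$$

*Example 3.1* Take the data of [8, Example 2.1], namely $u_d=10$, $\mathbf w=(8,6,10)$ and $\mathbf v=(3,4,2)$. Let $\mathbf y=(5.15,\,3.85)$ and $\mathbf z=(0.5,\,0.8,\,0.2)$. Sorting gives $\Pi=\{2\to1\to3\}$ and $\mathbf b^\Pi(\mathbf z)=(8,\,0.3,\,5.15)$. The point $\mathbf y$ is the midpoint of $\mathbf p_2=(5.15,\,2.85)$ and $\mathbf p_3=(5.15,\,4.85)$. Formula (11) then gives the following decomposition.

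| $k$ | $\lambda_k$ | $\mathbf z^k$ | $\mathbf b(\mathbf z^k)$ | $\mathbf y^k$ |
|---|---|---|---|---|
| 0 | 0.2 | (0, 0, 0) | (10, 4, 7) | (7, 3) |
| 1 | 0.3 | (0, 1, 0) | (10, 3, 6.5) | (6.5, 3.5) |
| 2 | 0.3 | (1, 1, 0) | (10, 2, 6) | (6, 4) |
| 3 | 0.2 | (1, 1, 1) | (0, −10, 0) | (0, 5) |

*Remark 3.1* Any nonnegative data can be brought into the form (A) by passing to $w_j':=\max\{w_j,v_j\}$ and $v_j':=\max\{v_j,w_j-2u_d\}$. The first replacement already appears in [8]. The set $\mathcal P$ does not change. Indeed, for $z_j=1$ the constraints (1a) and (1b) do not depend on $w_j$ or $v_j$. For $z_j=0$, together with (1d), they imply $y_p+y_d\ge v_j$ and $y_p-y_d\ge w_j-2u_d$.

The sign condition on $\mathbf v$, in contrast, is a real restriction. Facets of other shapes are reported in [8, Example 2.2] when it fails, and we make no claim about that case.

## 4 Separation of inequalities (4)–(6)

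The proof of Theorem 3.1 uses only one inequality from each class, and one sort finds all three. The exact separation algorithm for (6) in [8] takes $O(m^7)$ time. The bound below is the usual one for greedy separation of polymatroid inequalities, as used in [7], and we do not claim it as new.

**Corollary 4.1** *Assume (A), and let $(\mathbf y,\mathbf z)$ satisfy (1d) and $\mathbf z\in[0,1]^m$. In $O(m\log m)$ time, one can either find a most violated inequality among (4)–(6), or express $(\mathbf y,\mathbf z)$ as a convex combination of $m+1$ points of $\mathcal P$. In the latter case, the binary parts of these points are specified as prefixes of one permutation.*

*Proof* Define $\Pi$, $\lambda_k$ and $\mathbf z^k$ as in the proof of Theorem 3.1. For any sequence $\Pi'$, Lemma 2.1 and (10) give

$$
\mathbf b^{\Pi'}(\mathbf z)=\sum_k\lambda_k\mathbf b^{\Pi'}(\mathbf z^k)\le\sum_k\lambda_k\mathbf b(\mathbf z^k)=\mathbf b^\Pi(\mathbf z).
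$$

So $\Pi$ maximizes all three right-hand sides in (9) at once. The deletions in the proof of Observation 2.2 turn it into the sequences $S$ and $T$. If none of the three resulting inequalities is violated, then $\mathbf y\in K(\mathbf b^\Pi(\mathbf z))$, and (11) gives the decomposition. After sorting, one backward pass through $\Pi$ computes all the maxima involved, and the remaining work is $O(m)$. ∎
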